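\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\valpha}{\bm{\alpha}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vM}{\bm{M}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kh}{k+\frac{1}{2}}

\title{An Elementary Proof of the Breakpoint Theorem for \\
the Suboptimal SVM Solution Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

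\begin{document}
\maketitle

\begin{abstract}
We study the theorem that justifies the \emph{suboptimal solution path
algorithm} of Karasuyama and Takeuchi for the Support Vector Machine. At a
breakpoint of this path, many data points may change their status together. The
theorem says that a single quadratic program determines both their new status
and the new direction of the path. The original proof passes to the dual program
and relies on strong duality. We prove the theorem by a short induction on the
number of undecided data points. The only tools are orthogonal projection onto a
subspace and the non-negativity of a squared norm, and the kernel matrix may be
singular. We also give a direct proof that each point of the path solves a
\emph{perturbed} SVM problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The solution of the Support Vector Machine (SVM) can be traced as a
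piecewise-linear function of its regularization parameter \citep{Hastie04}. Each
linear piece belongs to a partition of the data into points outside, on and
inside the margin. The partition is revised at the \emph{breakpoints} between
pieces.

\citet{KT11} reduced the number of breakpoints by loosening the optimality
conditions and revising the status of many points at once. Their breakpoints are
therefore \emph{degenerate}, and a careless choice of the next partition leads to
cycling. Building on \citet{Berkelaar97}, they make this choice with a quadratic
program (QP). The correctness of that step is their Theorem~2, which we call the
\emph{breakpoint theorem}. Its difficulty lies in showing that the optimal value
of the QP is zero.

We give a proof of this theorem with the following features.
\begin{itemize}
 \item It uses only linear algebra. It needs no duality theorem, Farkas' lemma
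       or Karush--Kuhn--Tucker (KKT) theorem, and it contains no limit and no
       pivoting.
 \item It covers the full statement. The kernel matrix is any positive
       semidefinite matrix, any number of points may be undecided, the margin
       set may be empty, and the conclusion holds for every optimal solution.
\end{itemize}
The whole proof is in Appendix~\ref{sec:proof} and invokes no cited result.

The breakpoint theorem is a variant of the classical fact that a feasible
positive semidefinite linear complementarity problem (LCP) is solvable
\citep{Dorn61,Cottle64,CPS92}. Our induction removes one inequality and, if that
inequality is then violated, imposes it as an equation. This idea is not new.
Versions of it appear in \citet{Murty74} for LCPs with a P-matrix, in
\citet{FM89} and \citet{Seidel91} for linear programming, and in \citet{FT92} for
LCP duality. Comparing two solutions through the products of their coordinate
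differences is also standard in the LCP literature. Our contribution is the
observation that, at an SVM breakpoint, every subproblem reached by this
induction is solvable even if the kernel matrix is singular. The case
distinctions of the general semidefinite theory then disappear.
Section~\ref{sec:compare} compares the resulting proof with the earlier
ones.\footnote{\citet{AG75} also report a short direct proof of the classical
fact. We know that proof only from their abstract, so it is not part of the
comparison.}

\section{Solution Path of the SVM}
\label{sec:svm}

This section fixes the notation, which follows \citet{KT11}.

\subsection{Dual Problem}

Let $(\vx_i,y_i)$, $i=1,\ldots,n$, be training data with $y_i\in\{-1,+1\}$, and
let $K$ be a kernel. The matrix $\vQ$ with entries $Q_{ij}=y_iy_jK(\vx_i,\vx_j)$
is a Gram matrix, so $\vQ=\vZ^\top\vZ$ for some real matrix $\vZ$. For positive
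regularization parameters $\vc=[C_1,\ldots,C_n]^\top$, the dual SVM problem is
\[
 \max_{\valpha}\ -\tfrac12\valpha^\top\vQ\valpha+\bm{1}^\top\valpha
 \quad\text{s.t.}\quad \vy^\top\valpha=0,\ \ \bm{0}\le\valpha\le\vc .
\]
With bias $\alpha_0$, the output $f_i$ at $\vx_i$ is given by
$y_if_i=(\vQ\valpha+\vy\alpha_0)_i$. Vector inequalities are read coordinatewise,
and index sets in subscripts select sub-vectors and sub-matrices.

\subsection{Gradient of the Path}

Let $\vc=\vc^{(0)}+\theta\vd$ move in a direction $\vd\in\RR^n$. On one piece of
the path, the indices are divided by a partition $\pi=(\cO,\cM,\cI)$. The piece
keeps $\alpha_i$ constant on $\cO$, $y_if_i$ constant on $\cM$ and $\alpha_i-C_i$
constant on $\cI$, and it preserves $\vy^\top\valpha=0$. Write $\beta_0$,
$\beta_i$ and $g_i$ for the derivatives of $\alpha_0$, $\alpha_i$ and $y_if_i$ in
$\theta$. These requirements form the linear system
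\begin{equation}
 \vg=\vQ\vbeta+\vy\beta_0,\quad \vy^\top\vbeta=0,\quad
 \vg_\cM=\bm{0},\quad \vbeta_\cO=\bm{0},\quad \vbeta_\cI=\vd_\cI .
 \label{eq:system}
\end{equation}
After substitution, the remaining unknowns satisfy
\begin{equation}
 \vM\begin{bmatrix}\beta_0\\ \vbeta_\cM\end{bmatrix}
 =-\begin{bmatrix}\vy_\cI^\top\\ \vQ_{\cM,\cI}\end{bmatrix}\vd_\cI,
 \qquad
 \vM=\begin{bmatrix}0&\vy_\cM^\top\\ \vy_\cM&\vQ_{\cM,\cM}\end{bmatrix}.
 \label{eq:M}
\end{equation}
If $\vM$ is non-singular, as \citet[Theorem~1]{KT11} assume, then
(\ref{eq:system}) has exactly one solution. It is called the \emph{gradient} of
$\pi$.

\section{Breakpoints of the Suboptimal Path}
\label{sec:subopt}

We now recall how the suboptimal path passes a breakpoint and state the main
theorem.

\subsection{Relaxed Optimality Conditions}

For tolerances $\varepsilon_1,\varepsilon_2\ge0$, the path maintains
$\vy^\top\valpha=0$ together with
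\begin{equation}
\begin{aligned}
 i\in\cO&:& y_if_i-1&\ge-\varepsilon_1, & \alpha_i&\in[-\varepsilon_2,0],\\
 i\in\cM&:& |y_if_i-1|&\le\varepsilon_1, &
            \alpha_i&\in[-\varepsilon_2,C_i+\varepsilon_2],\\
 i\in\cI&:& y_if_i-1&\le\varepsilon_1, & \alpha_i&\in[C_i,C_i+\varepsilon_2].
\end{aligned}
\label{eq:relaxed}
\end{equation}
A breakpoint occurs when the current piece cannot be continued within these
bounds.

\subsection{Choice of the Next Partition}

Let $\pi_k=(\cO_k,\cM_k,\cI_k)$ be the partition with which the path arrives at a
breakpoint. The algorithm selects two disjoint sets of undecided indices. Those
in $\cB_\cO$ must be assigned to $\cO$ or $\cM$, and those in $\cB_\cI$ must be
assigned to $\cI$ or $\cM$. Removing these indices from the three parts of
$\pi_k$ leaves $\cO_{\kh}$, $\cM_{\kh}$ and $\cI_{\kh}$. The selection rule plays
no role here: we allow
\[
 \cO_{\kh},\quad \cM_{\kh},\quad \cI_{\kh},\quad \cB_\cO,\quad \cB_\cI
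\]
to be any partition of $\{1,\ldots,n\}$ into five possibly empty sets.

To prevent cycling, the next gradient should satisfy
\begin{equation}
\begin{aligned}
 \beta_i&\ge0, & g_i&\ge0, & g_i\beta_i&=0 && (i\in\cB_\cO),\\
 \beta_i&\le d_i, & g_i&\le0, & g_i(\beta_i-d_i)&=0 && (i\in\cB_\cI).
\end{aligned}
\label{eq:compl}
\end{equation}
The algorithm looks for such a gradient by solving the QP
\begin{equation}
\begin{aligned}
 \min_{\beta_0,\vbeta,\vg}\quad&
 \sum_{i\in\cB_\cO}g_i\beta_i+\sum_{i\in\cB_\cI}g_i(\beta_i-d_i)\\
 \text{s.t.}\quad&
 \vbeta_{\cB_\cO}\ge\bm{0},\quad \vg_{\cB_\cO}\ge\bm{0},\quad
 \vbeta_{\cB_\cI}\le\vd_{\cB_\cI},\quad \vg_{\cB_\cI}\le\bm{0},\\
 &\vg_{\cM_{\kh}}=\bm{0},\quad \vbeta_{\cO_{\kh}}=\bm{0},\quad
 \vbeta_{\cI_{\kh}}=\vd_{\cI_{\kh}},\\
 &\vy^\top\vbeta=0,\quad \vg=\vQ\vbeta+\vy\beta_0 .
\end{aligned}
\label{eq:qp}
\end{equation}
From the solution it reads off $\pi_{k+1}$:
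\begin{equation}
\begin{aligned}
 \cO_{k+1}&=\cO_{\kh}\cup\{i\in\cB_\cO\mid\beta_i=0,\ g_i\ge0\},\\
 \cI_{k+1}&=\cI_{\kh}\cup\{i\in\cB_\cI\mid\beta_i=d_i,\ g_i\le0\},\\
 \cM_{k+1}&=\cM_{\kh}\cup\{i\in\cB_\cO\mid\beta_i>0,\ g_i=0\}\\
          &\qquad\qquad\ \cup\{i\in\cB_\cI\mid\beta_i<d_i,\ g_i=0\}.
\end{aligned}
\label{eq:update}
\end{equation}
The breakpoint theorem states that this procedure works.\footnote{We have
corrected two evident misprints in the arXiv version of \citet{KT11}. It has
$\vd_\cI$ for $\vd_{\cB_\cI}$ in (\ref{eq:qp}), and $k$ for $k+1$ on the left of
(\ref{eq:update}).}

\begin{thm}[{\citealp[Theorem~2]{KT11}}]
\label{thm:main}
Let $(\widehat\beta_0,\widehat{\vbeta},\widehat{\vg})$ be any optimal solution of
(\ref{eq:qp}), and let $\pi_{k+1}$ be obtained from it by (\ref{eq:update}). Then
this solution satisfies (\ref{eq:compl}), $\pi_{k+1}$ is a partition, and the
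solution satisfies (\ref{eq:system}) for $\pi_{k+1}$. In particular, it equals
the gradient of $\pi_{k+1}$ whenever that gradient is defined.
\end{thm}

The proof is in Appendix~\ref{sec:proof}, and its idea is as follows. Each term
of the objective is non-negative on the feasible set, so it is enough to find one
feasible point at which all terms vanish. Take an undecided index $j$, put it on
the margin, and settle the other indices by induction. If $\beta_j$ respects its
bound, we are finished. Otherwise, fix $\beta_j$ at its bound and settle the
other indices again. Expanding the squared distance between the two resulting
vectors $\vZ\vbeta$ shows that $g_j$ now has the required sign.

\section{Analysis}
\label{sec:analysis}

In this section we compare our proof with the earlier ones. We then remove the
Lagrange multipliers from the remaining theorem of \citet{KT11} as well.

\subsection{Comparison with Earlier Proofs}
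\label{sec:compare}

The original proof changes variables, introduces six groups of multipliers,
derives the dual of (\ref{eq:qp}) and shows that the dual objective is at most
zero. Strong duality for convex QPs is then needed to transfer this bound to the
primal problem.

The textbook LCP argument \citep{Cottle64}, also found in
\citet[Section~3.1]{CPS92}, makes a similar calculation with the KKT multipliers
of an optimal solution. The existence of those multipliers rests on Farkas'
lemma.

Another standard route minimizes $\|\vZ\vbeta\|^2$ under the constraints of
(\ref{eq:qp}) that involve only $\vbeta$, and obtains (\ref{eq:compl}) from the
KKT conditions. \citet{Bringmann16} treat the Lasso path in this way. Since $\vQ$
may be singular and the feasible set unbounded, this route also needs an
attainment result, such as the theorem of \citet{FW56} or the closedness of
linear images of polyhedra.

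Finally, one can use a finite pivoting method. An example is the criss-cross
method \citep{KlT92,FT92}, which \citet{Gartner09} apply to regularization paths.
For semidefinite matrices it requires tableaux, two kinds of pivots, an
infeasibility test and a termination proof.

These methods apply to more general problems than ours. We use the special
feature of (\ref{eq:qp}) that $\vg=\vZ^\top\vZ\vbeta+\vy\beta_0$ has no constant
term. Because of it, the case with no undecided index is an orthogonal
projection, and removing a bound never destroys solvability. What remains is the
single inequality (\ref{eq:key}) in the appendix.

\subsection{The Path as a Family of Perturbed Problems}

The next theorem describes the suboptimal solutions as exact solutions of nearby
problems. Our perturbation is an explicit form of the one in the original proof,
and we verify optimality by expanding the objective.

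\begin{thm}[{\citealp[Theorem~3]{KT11}}]
\label{thm:perturbed}
Suppose that $\vy^\top\valpha=0$ and that $(\alpha_0,\valpha)$ satisfies
(\ref{eq:relaxed}). Then there are $\vp,\vq\in\RR^n$ with $|p_i|\le\varepsilon_1$
and $0\le q_i\le\varepsilon_2$ such that $\valpha$ solves
\[
 \max_{\valpha'}\ -\tfrac12{\valpha'}^\top\vQ\valpha'+(\bm{1}+\vp)^\top\valpha'
 \quad\text{s.t.}\quad \vy^\top\valpha'=0,\ \ -\vq\le\valpha'\le\vc+\vq .
\]
\end{thm}

\begin{proof}
Put $r_i=y_if_i-1$. Let $p_i$ be the point of $[-\varepsilon_1,\varepsilon_1]$
nearest to $r_i$, and let $q_i$ be the distance from $\alpha_i$ to $[0,C_i]$.
Then $q_i\le\varepsilon_2$ and $\valpha$ is feasible. By (\ref{eq:relaxed}),
$r_i>p_i$ forces $i\in\cO$ and $\alpha_i=-q_i$, while $r_i<p_i$ forces $i\in\cI$
and $\alpha_i=C_i+q_i$. Hence every feasible $\valpha+\vv$ has
$(r_i-p_i)v_i\ge0$ for all $i$. Since $\vy^\top\vv=0$, moving from $\valpha$ to
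$\valpha+\vv$ changes the objective by
$-(\vr-\vp)^\top\vv-\frac12\|\vZ\vv\|^2\le0$.
\end{proof}

\section{Conclusion}

We have proved the breakpoint theorem of \citet{KT11} in full by induction on the
undecided indices. The base case is an orthogonal projection, and the inductive
step compares two solutions through a squared norm. Together with
Theorem~\ref{thm:perturbed}, this shows that neither the partition update nor the
perturbation interpretation requires duality theory.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We begin with a lemma that treats all five kinds of indices alike. Let each of
$J_1,\ldots,J_n\subseteq\RR$ be a single point, a closed half-line or the whole
line. Call $\vbeta\in\RR^n$ \emph{admissible} if $\vy^\top\vbeta=0$ and
$\beta_i\in J_i$ for all $i$.

\begin{lem}
\label{lem:main}
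If an admissible vector exists, then there are an admissible $\vbeta$ and a
number $\beta_0$ such that $\vg=\vQ\vbeta+\vy\beta_0$ satisfies
\begin{equation}
 g_i\,(t-\beta_i)\ge0\qquad\text{for all } i \text{ and all } t\in J_i .
 \label{eq:vi}
\end{equation}
\end{lem}

\begin{proof}
Let $\vu$ be admissible. We use induction on the number of half-lines among the
$J_i$.

Suppose there are none, and let $\cS$ be the set of $i$ for which $J_i$ is a
point. The admissible vectors form $\vu+V$, where
$V=\{\vv\mid\vy^\top\vv=0,\ \vv_\cS=\bm{0}\}$. Choose $\vv\in V$ so that $\vZ\vv$
is the orthogonal projection of $\vZ\vu$ onto the subspace $\vZ V$, and put
$\vbeta=\vu-\vv$. Then $\vZ\vbeta\perp\vZ V$, that is, $\vQ\vbeta\in V^\perp$.
The space $V^\perp$ is spanned by $\vy$ and the unit vectors indexed by $\cS$, so
some $\beta_0$ makes $g_i=0$ for all $i\notin\cS$. For $i\in\cS$ the only value
of $t$ is $\beta_i$. Thus (\ref{eq:vi}) holds.

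Now let $J_j$ be a half-line with endpoint $a$. Replace $J_j$ by $\RR$. Since
$\vu$ remains admissible, induction gives a solution $(\beta_0',\vbeta',\vg')$ of
the modified problem, and (\ref{eq:vi}) for that problem forces $g'_j=0$. If
$\beta'_j\in J_j$, this solution also works for the original sets.

Assume instead that $\beta'_j\notin J_j$. Since $u_j\in J_j$, some point of the
segment from $\vu$ to $\vbeta'$ has $j$-th coordinate $a$. That point is
admissible when $J_j$ is replaced by $\{a\}$, so induction gives a second
solution $(\beta_0,\vbeta,\vg)$, with $\beta_j=a$. This $\vbeta$ is admissible
for the original sets, and only the case $i=j$ of (\ref{eq:vi}) remains to be
checked.

For $i\ne j$, adding $g_i(\beta'_i-\beta_i)\ge0$ and $g'_i(\beta_i-\beta'_i)\ge0$
gives $(g_i-g'_i)(\beta_i-\beta'_i)\le0$. Together with
$\vy^\top(\vbeta-\vbeta')=0$ and $g'_j=0$, this yields
\begin{equation}
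 0\le\|\vZ(\vbeta-\vbeta')\|^2
  =\sum_{i=1}^n(g_i-g'_i)(\beta_i-\beta'_i)
  \le g_j\,(a-\beta'_j).
 \label{eq:key}
\end{equation}
Because $\beta'_j$ lies outside $J_j$, the difference $t-a$ is a non-negative
multiple of $a-\beta'_j$ for every $t\in J_j$. Hence $g_j(t-a)\ge0$.
\end{proof}

We now apply the lemma to the QP.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the sets $J_i$ as in the following table. The last column spells out the
condition $\beta_i\in J_i$ together with (\ref{eq:vi}). For a half-line, it is
obtained by taking $t$ once beyond $\beta_i$ and once at the endpoint.
\[
\begin{array}{c|c|l}
 i\text{ belongs to} & J_i & \text{resulting conditions}\\ \hline
 \cM_{\kh} & \RR & g_i=0\\
 \cO_{\kh} & \{0\} & \beta_i=0\\
 \cI_{\kh} & \{d_i\} & \beta_i=d_i\\
 \cB_\cO & [0,\infty) & \beta_i\ge0,\ \ g_i\ge0,\ \ g_i\beta_i=0\\
 \cB_\cI & (-\infty,d_i] & \beta_i\le d_i,\ \ g_i\le0,\ \ g_i(\beta_i-d_i)=0
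\end{array}
\]
The vector $\widehat{\vbeta}$ is admissible, so Lemma~\ref{lem:main} provides a
feasible point of (\ref{eq:qp}) with objective value zero. Every term of the
objective is non-negative on the feasible set. Therefore every term vanishes at
the optimal solution $(\widehat\beta_0,\widehat{\vbeta},\widehat{\vg})$, which
proves (\ref{eq:compl}).

By (\ref{eq:compl}), each undecided index either has $\widehat\beta_i$ at the
endpoint of $J_i$, or has $\widehat\beta_i$ in the interior of $J_i$ and
$\widehat g_i=0$. Rule (\ref{eq:update}) thus places it in exactly one set, and
\[
 \widehat{\vg}_{\cM_{k+1}}=\bm{0},\qquad
 \widehat{\vbeta}_{\cO_{k+1}}=\bm{0},\qquad
 \widehat{\vbeta}_{\cI_{k+1}}=\vd_{\cI_{k+1}} .
\]
With the last two constraints of (\ref{eq:qp}), these equations are
(\ref{eq:system}) for $\pi_{k+1}$. When the matrix $\vM$ in (\ref{eq:M}) is
non-singular, the only solution of that system is the gradient.
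\end{proof}

\begin{rmk}
The same proof shows that (\ref{eq:qp}) has an optimal solution if and only if an
admissible vector exists for the sets in the table. This is always the case when
$\cM_{\kh}\ne\emptyset$, because one unrestricted coordinate can be chosen to
make $\vy^\top\vbeta=0$.
\end{rmk}

\end{document}
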